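# Coordination Complexity of Price-Directive Decomposition under Sparse Coupling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex resource sharing problem has $K$ blocks and $M$ nonnegative coupling constraints. Grigoriadis and Khachiyan showed that, for a fixed accuracy and up to logarithmic factors, parallel price-directive decomposition takes $M$ iterations in the worst case. The number falls to $\min\{K,M\}$ if the blocks may be restricted by the coupling constraints. This paper asks what replaces these numbers when the pattern of coupling is prescribed.

With every matrix of bounds on the loads of individual blocks we associate a number $d$, its coupling degree. For unrestricted blocks, $d$ is the largest number of resources that one block can use. For restricted blocks, it is within a factor of 2 of the degeneracy of the block–resource incidence graph. A deterministic method, based on a new potential function and sending one price vector to all blocks, reaches relative accuracy $\varepsilon$ in $O(d(\varepsilon^{-2}\ln(M/\varepsilon)+\ln^2M))$ iterations with block solvers of relative accuracy $\varepsilon/3$. For fixed $\varepsilon$ and for every matrix, $\Omega(d/\ln 2d)$ iterations are necessary in the worst case over such instances and solvers. For exact block solvers we prove the weaker bound $\Omega(\sqrt{d/\ln KM})$.

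**KEY WORDS.** Block-angular programs, coordination complexity, degeneracy, fractional packing, Lagrangian decomposition, parallel computation, potential function, sparsity, width

## 1. Introduction.

In a large resource sharing problem, a block often has access to only a small part of the resources. A commodity may be confined to a subnetwork, or a job to a few machines. Some resources may nevertheless be shared by very many blocks, and some blocks may use very many resources. We study how this pattern determines the number of times a coordinator has to announce prices.

**1.1. The problem.** Let $B^1,\dots,B^K$ be nonempty convex compact sets, and let $f^k=(f^k_1,\dots,f^k_M):B^k\to\mathbb R^M_+$ have continuous convex components, where $M\ge2$. Put $B=B^1\times\dots\times B^K$ and $f(x)=\sum_kf^k(x^k)$. The problem is

$$(\mathcal P)\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_m f_m(x).$$

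We write $\mathbf 1$ for the vector of ones, $e_m$ for the unit vectors, and $P=\{p\in\mathbb R^M_+\mid\mathbf 1^Tp=1\}$.

The coupling is described by a known $K\times M$ *width matrix* $W$ with entries $w_{km}\in[0,\infty]$. An instance *conforms* to $W$ if $f^k_m\equiv0$ whenever $w_{km}=0$, and some optimal solution $x^*$ satisfies

$$f^k_m(x^{*k})\le w_{km}\lambda^*\qquad\text{whenever } w_{km}<\infty .$$

This inequality holds automatically when $w_{km}\ge1$. A matrix with entries in $\{0,1,\infty\}$ therefore assumes nothing about the instance except its sparsity pattern.

**1.2. Price-directive decomposition (PDD).** For finite $\mu$ let

$$B^k_\mu=\{x^k\in B^k\mid f^k_m(x^k)\le w_{km}\mu\ \text{ whenever } w_{km}<\infty\},$$

and let $B^k_\infty=B^k$. An iteration of a PDD method has three steps.

*Step 1 (Prices).* The coordinator chooses a nonzero $q\in\mathbb R^M_+$ and a number $\mu\ge\lambda(x)$, where $x$ is the current iterate. In the first iteration $\mu=\infty$.

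*Step 2 (Responses).* All blocks receive $q$ and $\mu$. A *$c$-approximate block solver* returns, for each $k$, a point $\hat x^k\in B^k_\mu$ with

$$q^Tf^k(\hat x^k)\le c\,\min\{q^Tf^k(y^k)\mid y^k\in B^k_\mu\}.$$

*Step 3 (Update).* Each $x^k$ becomes some convex combination of the responses of block $k$ so far.

The *coordination complexity* is the number of iterations. The *unrestricted* and *restricted* models of [8] are the cases $W\equiv\infty$ and $W\equiv1$. Since $\mu\ge\lambda^*$, we have $x^{*k}\in B^k_\mu$, so in every iteration

$$q^Tf(\hat x)\le c\lambda^*\,\mathbf 1^Tq. \tag{1.1}$$

**1.3. Background.** Two potential functions underlie the standard bounds. The exponential potential gives about $\rho\varepsilon^{-2}\ln M$ iterations when the total response satisfies $f(\hat x)\le\rho\lambda^*\mathbf 1$ (Plotkin, Shmoys and Tardos [15]). The number $\rho$ is called the width. For restricted blocks the same potential gives $O(K\ln M(\varepsilon^{-2}+\ln M))$ iterations (Grigoriadis and Khachiyan [7]). The logarithmic potential gives $O(M(\varepsilon^{-2}\ln\varepsilon^{-1}+\ln M))$ iterations without any restriction [8]. See Villavicencio and Grigoriadis [18] for a variant, and Jansen and Zhang [9] for arbitrary solver ratios $c$.

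For fixed $\varepsilon$, the lower bounds of [8] match $M$ and $\min\{K,M\}$ up to logarithmic factors. They use instances in which every block can load every resource. Klein and Young [10] proved that $\Omega(\rho\varepsilon^{-2}\ln M)$ iterations are needed at width $\rho$, in a range where $\rho/\varepsilon^2$ is at most a small power of $M$.

Methods that revise the prices after each block call can use only about $(K+M)/\varepsilon^2$ calls in all, up to logarithmic factors (Garg and Könemann [6]; Müller, Radke and Vygen [13]). Kolmogorov [11] reviews and extends related methods of bounded width. These are bounds on total calls rather than on parallel iterations.

Sparsity has been exploited in neighboring settings. Dong et al. [4] minimize a sum of convex functions with a total number of subgradient calls nearly linear in the sum of their support sizes. Their calls are sequential and are made at different points for different summands. Rates for augmented Lagrangian decomposition depend on the number of blocks per constraint [16]. Awerbuch, Khandekar and Rao [2] bound the rounds of a distributed multicommodity flow method in terms of path length. Łącki et al. [12] analyze a proportional allocation algorithm in terms of arboricity. We know of no earlier characterization of coordination complexity for a prescribed coupling pattern.

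**1.4. Results.** Assign to each block $k$ a set $O_k\subseteq\{1,\dots,M\}$. The *value* of this assignment is

$$\max\Big\{1,\ \ \max_k|O_k|,\ \ \max_m\sum_{k:\,m\notin O_k}w_{km}\Big\}. \tag{1.2}$$

The *coupling degree* $d(W)$ is the least value of an assignment. In other words, it is the least $d\ge1$ such that deleting at most $d$ entries from each row of $W$ leaves all column sums at most $d$.

In Section 2 we give a deterministic PDD method for any instance conforming to $W$. With any $c$-approximate block solver and any $\varepsilon\in(0,1]$, it finds a point with $\lambda(x)\le(1+\varepsilon)c\lambda^*$ in

$$N=O\big(d(W)\,(\varepsilon^{-2}\ln(M/\varepsilon)+\ln^2M)\big) \tag{1.3}$$

iterations. For fixed $\varepsilon$, the coordinator's work per iteration is nearly linear in $K+M$ plus the number of nonzero entries of $W$. Three cases show what (1.3) contains.

1) *Unrestricted blocks.* Suppose the entries of $W$ are $0$ or $\infty$. Then $d(W)$ is the largest number $\Delta\ge1$ of resources that one block can use. Thus $\Delta$ replaces $M$, whatever the width, the number of blocks, or the number of blocks per resource. For example, suppose each commodity in a concurrent flow problem is confined to a subnetwork of at most $\Delta$ arcs. A fixed accuracy is then reached in $O(\Delta\ln^2M)$ rounds of shortest path computations, each round using one common length function.

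2) *Restricted blocks.* Suppose $W$ is the $0/1$ incidence matrix of a bipartite graph $G$ with at least one edge. Direct the edge $km$ away from $k$ if $m\in O_k$, and away from $m$ otherwise. This shows that $d(W)$ is the least maximum outdegree of an orientation of $G$. It lies between $g/2$ and $g$, where the *degeneracy* $g$ is the largest minimum degree of a subgraph of $G$. The quantity $\min\{K,M\}$ of [8] is the degeneracy of the complete bipartite graph. If $G$ is planar or has bounded treewidth, $O(\ln^2M)$ iterations suffice for fixed $\varepsilon$. The bounds in Section 1.3 give only the smaller of $M$ and the largest degree of a resource, up to logarithmic factors, and this can equal $M$ even for a tree.

3) *One block of width $\rho\ge1$.* Here $d(W)=\min\{\rho,M\}$. By [10], in its range of parameters, the first term of (1.3) has the right order.

In the dense cases (1.3) recovers the known bounds up to logarithmic factors and does not improve them.

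Section 3 gives lower bounds that hold for *each* matrix $W$. For every $\delta\in(0,1]$ there are a conforming linear instance and a $(1+\delta)$-approximate solver with which reaching $\lambda(x)\le\theta\lambda^*$ takes

$$N=\Omega\Big(\frac{\delta\,d(W)}{\theta\,\ln 2d(W)}\Big) \tag{1.4}$$

iterations, even if the coordinator knows the instance and the solver. Now fix $\varepsilon\in(0,1]$ and allow $(1+\varepsilon/3)$-approximate solvers. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the worst-case coordination complexity of reaching ratio $1+\varepsilon$ lies between

$$\Omega\big(d(W)/\ln 2d(W)\big)\quad\text{and}\quad O\big(d(W)\ln^2M\big)\qquad\text{for every } W.$$

The proof of (1.4) uses the solver's tolerance. For exact solvers and ratio 2 we prove a lower bound of $\Omega(\sqrt{d(W)/\ln KM})$ for every $W$, against coordinators that learn the blocks only from their responses. This bound allows randomization and different prices for different blocks.

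## 2. The geometric-mean potential method.

Fix an assignment of value at most $d$. Section 2.5 shows how to find one with $d\le2d(W)$. Remove from each $O_k$ the indices with $w_{km}=0$, and then add an arbitrary index to each empty $O_k$. Neither change increases the value, so we may assume $1\le|O_k|\le d$.

**2.1. Potential and price vector.** For $\eta\in(0,1/110]$ put

$$\ell=\ln(M/\eta),\qquad t=\frac{\eta}{3\ell}.$$

For $x\in B$ and $z\in\mathbb R^M_+$ define

$$\gamma_k(z)=\prod_{j\in O_k}z_j^{1/|O_k|},\qquad \beta_k(x,z)=\gamma_k(z)^t\sum_{m}z_m^{1-2t}f^k_m(x^k),$$

$$F(x,z)=\sum_{j}z_j^{1-t}+\sum_k\beta_k(x,z),\qquad \Phi(x)=\max_{p\in P}F(x,p). \tag{2.1}$$

The function $F$ is convex in $x$. As a function of $z$, it is a nonnegative combination of monomials with nonnegative exponents and total degree $1-t$.

With $p\in P$ we associate the price vector $q$ given by $q_m=p_m^{1-2t}$. The *bill* of block $k$ is then $\beta_k=\gamma_k^t\,q^Tf^k(x^k)$. The factor $\gamma_k^t$ rescales the objective of block $k$ without changing its minimizers, so all blocks can be sent the same $q$. Its purpose is to make $F$ strongly curved in those prices $p_j$, $j\in O_k$, on which block $k$ might put a large load. We need three properties.

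1) The potential approximates $1+\lambda$.

**LEMMA 1.** *For $x\in B$ and $p\in P$,*

$$F(x,p)\le\mathbf 1^Tq+q^Tf(x),\qquad \mathbf 1^Tq\le\exp(\eta). \tag{2.2}$$

*Moreover,* $\exp(-\eta)(1+\lambda(x))\le\Phi(x)\le\exp(\eta)(1+\lambda(x))$.

*Proof.* We have $p_j^{1-t}\le q_j$ and $\gamma_k(p)\le1$. By concavity, $\mathbf 1^Tq\le M^{2t}\le\exp(\eta)$. This gives (2.2) and the upper bound on $\Phi$.

For the lower bound, choose $m$ with $f_m(x)=\lambda(x)$ and take $p=(1-t)e_m+(t/M)\mathbf 1$. Then

$$F(x,p)\ge(1-t)(t/M)^t(1+\lambda(x)).$$

Since $\ell>5$, we have $\ln(M/t)=\ell+\ln3\ell\le2\ell$ and $-\ln(1-t)\le t\ell$. Hence $(1-t)(t/M)^t\ge\exp(-3t\ell)=\exp(-\eta)$. □

2) A stationary point of $F(x,\cdot)$ on $P$ can be found by a fixed-point iteration. For $z>0$ let $T_j(x,z)=z_j\,\partial F/\partial z_j$, that is,

$$T_j(x,z)=(1-t)z_j^{1-t}+(1-2t)z_j^{1-2t}\sum_k\gamma_k(z)^tf^k_j(x^k)+\sum_{k:\,j\in O_k}\frac{t\,\beta_k(x,z)}{|O_k|}. \tag{2.3}$$

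Euler's identity gives $\sum_jT_j=(1-t)F$. We use Thompson's metric $\|\ln z-\ln z'\|_\infty$ on positive vectors [17].

**LEMMA 2.** *For fixed $x$, the map $z\mapsto T(x,z)/(1-t)$ is a contraction with factor $1-t$ in this metric. Let $z^*$ be its fixed point and $p=p(x)=z^*/\mathbf 1^Tz^*$. Then, for all $j$,*

$$T_j(x,p)=(1-t)F(x,p)\,p_j,\qquad 1\le z^*_j\le F(x,p)^{1/t},\qquad p_j^{-t}\le F(x,p).$$

*Proof.* If each coordinate of $z$ changes by a factor of at most $\exp(r)$, each monomial in (2.3) changes by a factor of at most $\exp((1-t)r)$. So the map is a contraction of a complete metric space and has a unique fixed point.

Put $s=\mathbf 1^Tz^*$. Homogeneity gives $T(x,p)=(1-t)s^tp$, and summing the coordinates gives $F(x,p)=s^t$. The first term of (2.3) shows that $z_j^*\ge(z_j^*)^{1-t}$. Thus $1\le z^*_j\le s$ and $p_j\ge1/s$. □

3) The function $F(x,\cdot)$ falls off quadratically from $p(x)$, over the whole simplex, when measured in the square roots of the coordinates. For $p=p(x)$ put

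$$A_j=3d\,p_j^{1-t}+\sum_{k:\,j\in O_k}\beta_k(x,p).$$

**LEMMA 3.** *Let $p=p(x)$, $p'\in P$, and $v_j=\sqrt{p'_j/p_j}-1$. Then*

$$F(y,p')\le F(y,p)+\sum_jT_j(y,p)(2v_j+v_j^2)\qquad\text{for all } y\in B, \tag{2.4}$$

$$F(x,p')\le F(x,p)-\frac{t}{4d}\sum_jA_jv_j^2. \tag{2.5}$$

*In particular,* $\Phi(x)=F(x,p(x))$.

*Proof.* Consider a monomial with exponent vector $\alpha\ge0$, where $\mathbf 1^T\alpha=1-t$. As in Aldaz [1], apply the weighted arithmetic–geometric mean inequality to the square roots, giving the remaining weight $t$ to the number 1:

$$\prod_j(p'_j/p_j)^{\alpha_j}\le(1+\alpha^Tv)^2=1+\sum_j\alpha_j(2v_j+v_j^2)-V(\alpha). \tag{2.6}$$

Here $V(\alpha)=\sum_j\alpha_jv_j^2-(\alpha^Tv)^2$. This is the variance of a random variable that equals $v_j$ with probability $\alpha_j$ and $0$ with probability $t$, so $V(\alpha)\ge0$. Multiply (2.6) by the value of the corresponding term of $F(y,p)$ and sum over all terms. This proves (2.4).

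For $y=x$ we keep the variances. The middle terms of (2.6) sum to zero, because by Lemma 2

$$\sum_jT_j(x,p)(2v_j+v_j^2)=(1-t)F(x,p)\sum_j(p'_j-p_j)=0 .$$

For the term $p_j^{1-t}$ we have $V=t(1-t)v_j^2\ge\frac{3t}{4}v_j^2$.

A term of $\beta_k$ has exponent vector $\alpha=(1-2t)e_m+\frac{t}{|O_k|}\sum_{j\in O_k}e_j$. Its random variable has an outcome $v_m$ of probability $1-2t$, an outcome $0$ of probability $t$, and a further outcome $v_j$ of probability $t/|O_k|$ for each $j\in O_k$. A variance equals the sum, over unordered pairs of outcomes, of the product of their probabilities times their squared difference. Keeping only the pairs that contain the first outcome, we get

$$V(\alpha)\ge\frac{(1-2t)t}{|O_k|}\sum_{j\in O_k}\big(v_m^2+(v_m-v_j)^2\big)\ge\frac{t}{4d}\sum_{j\in O_k}v_j^2 .$$

The last step uses $v_m^2+(v_m-v_j)^2\ge v_j^2/2$, $1-2t\ge1/2$ and $|O_k|\le d$. The resulting bound does not depend on $m$, so the terms of $\beta_k$ together contribute at least $\frac{t}{4d}\beta_k(x,p)\sum_{j\in O_k}v_j^2$. Adding all contributions gives (2.5). □

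**2.2. Algorithm $\mathcal A_G$ for reducing the optimality gap.** The algorithm takes Frank–Wolfe steps [5] of a fixed length on $\Phi$. Its input is a point $x_0\in B$ with $\lambda(x_0)>0$ and a number $\eta\in(0,1/110]$.

**Algorithm $\mathcal A_G(x_0,\eta)$:**

*Step 0. (Initialization.)* Scale $f$ so that $\lambda(x_0)=1$. Set $x=x_0$ and $\tau=\eta t/(8d)$. Perform Steps 1–3 exactly $\lceil2/\tau\rceil$ times.

*Step 1. (Prices.)* Starting from $z=\mathbf 1$, apply the map $z\mapsto T(x,z)/(1-t)$ a total of $n=\lceil t^{-1}\ln(2/(\eta t))\rceil$ times. Set $\tilde q_m=z_m^{1-2t}$ and $\mu=\lambda(x)$.

*Step 2. (Responses.)* Obtain the responses $\hat x^k$ to $\tilde q$ and $\mu$.

*Step 3. (Update.)* Let $y^k=\hat x^k$ if $\tilde q^Tf^k(\hat x^k)\le\tilde q^Tf^k(x^k)$, and $y^k=x^k$ otherwise. Replace $x$ by $x'=(1-\tau)x+\tau y$.

*Step 4. (Output.)* Return whichever of $x_0$ and the last iterate has the smaller $\lambda$. □

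We state the guarantee in terms of any number $\Lambda$ such that

$$\tilde q^Tf(\hat x)\le\Lambda\,\mathbf 1^T\tilde q\qquad\text{in every iteration.} \tag{2.7}$$

By (1.1), $\Lambda=c\lambda^*$ qualifies. The algorithm itself does not use $\Lambda$. Write $a_+=\max\{a,0\}$.

**THEOREM 1.** *On an instance conforming to $W$, Algorithm $\mathcal A_G$ performs $O(d\eta^{-2}\ln(M/\eta))$ iterations. If $\Lambda$ satisfies (2.7), the output $x$ satisfies*

$$(\lambda(x)-\Lambda)_+\le\tfrac14(\lambda(x_0)-\Lambda)_++11\eta\Lambda. \tag{2.8}$$

*Proof.* The iteration count follows from Step 0. Both (2.7) and (2.8) are unchanged when $f$ and $\Lambda$ are scaled together, so let $\lambda(x_0)=1$. If $\Lambda\ge1$, Step 4 gives (2.8). Assume therefore that $\Lambda<1$. The main step is the following lemma.

**LEMMA 4.** *If $\Phi(x)\le2.1$ at the start of an iteration, then*

$$\Phi(x')\le(1-\tau)\Phi(x)+\tau\exp(4\eta)(1+\Lambda).$$

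*Proof.* Let $p=p(x)$ and $q_m=p_m^{1-2t}$. By Lemmas 2 and 3, $\|\ln z^*\|_\infty\le t^{-1}\ln2.1<t^{-1}$. Step 1 therefore ends with $\|\ln z-\ln z^*\|_\infty\le(1-t)^n/t\le\eta/2$. So $\tilde q$ agrees with a positive multiple of $q$ to within a factor $\exp(\eta/2)$ in every coordinate. By Step 3 and (2.7),

$$\beta_k(y,p)\le\exp(\eta)\beta_k(x,p)\le2\beta_k(x,p),\qquad q^Tf(y)\le\exp(\eta)\Lambda\,\mathbf 1^Tq. \tag{2.9}$$

Together with (2.2), the second inequality gives

$$F(y,p)\le\exp(2\eta)(1+\Lambda). \tag{2.10}$$

Write $\hat T_j=T_j(y,p)$. We claim that

$$\hat T_j\le2A_j\qquad\text{for all } j. \tag{2.11}$$

A block with $j\in O_k$ contributes to the last two terms of (2.3) at most

$$(1-2t)\beta_k(y,p)+t\beta_k(y,p)\le2\beta_k(x,p).$$

The blocks with $j\notin O_k$ together contribute at most $q_j\sum_{k:\,j\notin O_k}f_j^k(y^k)$. Each $y^k$ either lies in $B^k_\mu$ or equals $x^k$. Hence, by (1.2),

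$$\sum_{k:\,j\notin O_k}f_j^k(y^k)\le d\mu+f_j(x)\le2d\lambda(x).$$

Lemma 1 gives $\lambda(x)\le2.1\exp(\eta)-1\le1.12$. Lemma 2 gives $q_j=p_j^{-t}p_j^{1-t}\le2.1\,p_j^{1-t}$. So these blocks contribute at most $5d\,p_j^{1-t}$. The first term of (2.3) is at most $d\,p_j^{1-t}$, and (2.11) follows.

Put $\kappa=t/(8d)$, so that $\tau=\eta\kappa$. For any $p'\in P$, (2.5) and (2.11) give

$$F(x,p')\le\Phi(x)-\kappa\sum_j\hat T_jv_j^2 .$$

Combining this with (2.4) and the convexity of $F(\cdot,p')$, we obtain

$$F(x',p')\le(1-\tau)\Phi(x)+\tau F(y,p)+\sum_j\hat T_j\big(2\tau v_j-(1-\tau-\eta)\kappa v_j^2\big).$$

Since $1-\tau-\eta\ge1/2$, the factor multiplying $\hat T_j$ is at most $2\tau^2/\kappa=2\eta\tau$. Also $\sum_j\hat T_j\le F(y,p)$ by Euler's identity. Maximizing over $p'$ yields

$$\Phi(x')\le(1-\tau)\Phi(x)+\tau(1+2\eta)F(y,p),$$

and (2.10) completes the proof. □

We return to Theorem 1. Both $\Phi(x_0)$ and $\exp(4\eta)(1+\Lambda)$ are at most $2\exp(4\eta)<2.1$. By induction, Lemma 4 applies in every iteration. After $N=\lceil2/\tau\rceil$ iterations we have $(1-\tau)^N\le\exp(-2)<1/7$, so the last iterate satisfies

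$$\Phi(x)\le\exp(4\eta)\Big(1+\Lambda+\frac{1-\Lambda}{7}\Big).$$

The expression in parentheses is at most 2, and $2(\exp(5\eta)-1)\le11\eta$. Lemma 1 now gives

$$\lambda(x)-\Lambda\le\frac{1-\Lambda}{7}+11\eta=\Big(\frac17+11\eta\Big)(1-\Lambda)+11\eta\Lambda .$$

Since $1/7+11\eta<1/4$, this proves (2.8). □

**2.3. Reaching a prescribed relative accuracy.** As in [7], [8] and [15], we tighten the tolerance in stages. Procedure $\mathcal S$ consists of three steps. Each call of $\mathcal A_G$ starts from the point produced last.

*Step 1.* Let $x_0$ be the response to $q=\mathbf 1$ and $\mu=\infty$. If $\lambda(x_0)=0$, stop.

*Step 2.* Call $\mathcal A_G$ with $\eta=1/110$ a total of $\lceil\log_4(4M)\rceil$ times.

*Step 3.* Call $\mathcal A_G$ with $\eta=1/110,\,1/220,\,1/440,\dots$, stopping after the first call with $22\eta\le\varepsilon$. □

**THEOREM 2.** *Let the instance conform to $W$, and let $\varepsilon\in(0,1]$. Procedure $\mathcal S$ performs $O(d(\varepsilon^{-2}\ln(M/\varepsilon)+\ln^2M))$ iterations. With a $c$-approximate solver, its output satisfies*

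$$\lambda(x)\le(1+\varepsilon)\Lambda\le(1+\varepsilon)c\lambda^*,$$

*where $\Lambda$ is the largest value of $q^Tf(\hat x)/\mathbf 1^Tq$ over all the iterations performed.*

*Proof.* By (1.1), $\Lambda\le c\lambda^*$. Step 1 gives $\lambda(x_0)\le\mathbf 1^Tf(x_0)\le M\Lambda$. If the procedure continues, then $\Lambda>0$ and $\lambda^*>0$, so every call of $\mathcal A_G$ has a valid input.

Let $\Gamma=(\lambda(x)/\Lambda-1)_+$. By Theorem 1, a call replaces $\Gamma$ by at most $\Gamma/4+11\eta$. After Step 2,

$$\Gamma\le\frac14+\frac43\cdot\frac1{10}<\frac{44}{110}.$$

A call that starts with $\Gamma\le44\eta$ ends with $\Gamma\le22\eta$. So Step 3 ends with $\Gamma\le\varepsilon$.

Step 2 takes $O(d\ln^2M)$ iterations. In Step 3 the iteration bounds grow geometrically and the last $\eta$ is at least $\varepsilon/110$. Their sum is $O(d\varepsilon^{-2}\ln(M/\varepsilon))$. □

**2.4. A dual certificate.** Take the pair $q,\mu$ at which $\Lambda$ is attained, and normalize $q$ to lie in $P$. Then

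$$\lambda^*\ge\sum_k\min_{y^k\in B^k_\mu}q^Tf^k(y^k)\ge\frac{\Lambda}{c}\ge\frac{\lambda(x)}{(1+\varepsilon)c}.$$

Thus $q$ solves the Lagrangian dual over the blocks $B^k_\mu$ to the same ratio and certifies the quality of $x$.

**2.5. Choosing the sets $O_k$.** Put $\bar w_{km}=\min\{w_{km},2M+1\}$. Let $D$ be the optimal value of the linear program

$$\min\Big\{D\ \Big|\ \sum_m\zeta_{km}\le D\ \ \forall k,\quad \sum_k\bar w_{km}(1-\zeta_{km})\le D\ \ \forall m,\quad 0\le\zeta_{km}\le1\Big\}. \tag{2.12}$$

The indicator of an optimal assignment is feasible, so $D\le d(W)\le M$.

Given an optimal $\zeta$, take $O_k=\{m\mid\zeta_{km}>1/2\}$. Then $|O_k|\le2D$ and $\sum_{k:\,m\notin O_k}\bar w_{km}\le2D\le2M$. In particular, no truncated entry occurs in the latter sums. Hence this assignment has value at most $\max\{1,2D\}$, and

$$D\le d(W)\le\max\{1,2D\}\le2d(W). \tag{2.13}$$

The program is solved once and needs no block calls. For a $0/\infty$ matrix one simply takes the supports of the rows. For a $0/1$ matrix, one can repeatedly remove a vertex of least degree and direct its remaining edges away from it, which takes linear time.

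**2.6. Work per coordination round.** Let $E$ be $K+M$ plus the number of nonzero entries of $W$. We count arithmetic operations, comparisons, logarithms and exponentials as single operations, and assume that the blocks report their load vectors.

Since $\sum_k|O_k|\le E$, one evaluation of (2.3) for all $j$ takes $O(E)$ operations and $O(\ln E)$ parallel time. Put $\nu=\varepsilon^{-1}\ln(M/\varepsilon)$. Throughout Procedure $\mathcal S$ we have $t^{-1}=O(\nu)$, so Step 1 of $\mathcal A_G$ makes $O(\nu\ln(2+\nu))$ such evaluations. Lemma 4 already accounts for the error of stopping there.

**2.7. Overall complexity.** Sections 2.3–2.6 give the following result.

**THEOREM 3.** *For every width matrix $W$ and every $\varepsilon\in(0,1]$ there is a deterministic PDD method with the following properties. On any instance conforming to $W$, with any $c$-approximate block solver, it finds $x\in B$ with $\lambda(x)\le(1+\varepsilon)c\lambda^*$, and a dual certificate of this ratio, in*

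$$O\big(d(W)(\varepsilon^{-2}\ln(M/\varepsilon)+\ln^2M)\big)$$

*iterations. After (2.12) has been solved once, each coordination round takes $O(E\nu\ln(2+\nu))$ operations and $O(\nu\ln(2+\nu)\ln E)$ parallel time.*

Replacing $w_{km}$ by $\infty$ for all $m\in O_k$ does not change the value of the assignment. So on an incidence graph of degeneracy $g$, the bound holds with $d=g$ even if each coupling constraint is imposed on at most $g$ suitably chosen blocks.

## 3. Lower bounds for every width matrix.

We first extract a dense weighted core from $W$ and then build two kinds of instances on it. As in [8], the aim is to show that the responses obtained in few iterations concentrate load on few resources. Every method needs at least one iteration. By (2.13), we may therefore assume that $D$ exceeds any fixed absolute constant and that $D\le d(W)\le2D$.

**3.1. A dense core.** The next lemma is a weighted form of the familiar duality between orientations and dense subgraphs (see Charikar [3]).

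**LEMMA 5.** *There is a nonzero matrix $u\ge0$, with row sums $R_k$ and column sums $S_m$, such that*

$$Du_{km}\le R_k\quad\text{and}\quad Du_{km}\le\bar w_{km}S_m\qquad\text{for all } k,m. \tag{3.1}$$

*Proof.* The minimax theorem applied to (2.12) gives

$$D=\max\Big\{\psi(a,b)\ \Big|\ a,b\ge0,\ \sum_ka_k+\sum_mb_m=1\Big\},\qquad \psi(a,b)=\sum_{k,m}\min\{a_k,\bar w_{km}b_m\}.$$

By homogeneity, $\psi(a,b)\le D(\sum_ka_k+\sum_mb_m)$ for all $a,b\ge0$. Take a maximizer and put $u_{km}=\min\{a_k,\bar w_{km}b_m\}$. Replacing one $a_k$ by zero shows that $D-R_k\le D(1-a_k)$, so $R_k\ge Da_k$. In the same way $S_m\ge Db_m$. These inequalities imply (3.1). □

Set $f^k_m\equiv0$ in the zero rows and columns of $u$, and disregard those blocks and resources from now on. Write $U=\sum_{k,m}u_{km}$ and $S(H)=\sum_{m\in H}S_m$. The *$k$-mass* of a set $H$ of resources is $\sum_{m\in H}u_{km}$.

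Both constructions use the polytopes and loads

$$Z^k=\Big\{z\in[0,1]^M\ \Big|\ \sum_mu_{km}z_m=\frac{R_k}{D}\Big\},\qquad f^k_m=\frac{u_{km}}{S_m}\,(\sigma^k+\omega z^k_m). \tag{3.2}$$

Here $z^k\in Z^k$, $\sigma^k\ge1$, and $\omega>0$ is a constant with $\sigma^k+\omega\le D$. Note that $\mathbf 1/D\in Z^k$. We record three facts.

1) *Conformity.* Every resource under consideration has load at least 1, so $\lambda^*\ge1$. By (3.1), $f^k_m\le\bar w_{km}\le w_{km}\lambda^*$ at every point of the block. Hence the instance conforms to $W$, and $B^k_\mu=B^k$ for all $\mu\ge\lambda^*$.

2) *Cheap responses.* For a price vector $q$ put $Q_k=\sum_mu_{km}q_m/S_m$. Call $m$ *cheap for $k$* if $q_m/S_m\le2Q_k/R_k$. By Markov's inequality, the cheap resources have $k$-mass at least $R_k/2$. Say that $H$ *serves* $k$ if its cheap elements have $k$-mass at least $R_k/D$.

Every point of block $k$ costs at least $\sigma^kQ_k$. If $H$ serves $k$, some $z^k\in Z^k$ is supported on cheap elements of $H$, and for this $z^k$

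$$q^Tf^k\le(\sigma^k+2\omega/D)\,Q_k. \tag{3.3}$$

3) *Congestion.* If $z^k$ is supported in $H$ for every $k$ in a set $J$, then

$$\lambda(x)\,S(H)\ge\sum_{m\in H}S_mf_m(x)\ge\frac{\omega}{D}\sum_{k\in J}R_k. \tag{3.4}$$

We shall use the Chernoff bounds for a sum $X$ of independent $[0,1]$-valued random variables. If $\mathbb EX\ge a$, then $\Pr(X<a/2)\le\exp(-a/8)$. If $\mathbb EX\le a$, then $\Pr(X>2a)\le\exp(-a/3)$. By (3.1), they apply to $D/R_k$ times the $k$-mass of a set whose elements are chosen independently.

**3.2. Approximate block solvers.** The solvers constructed here use their tolerance to send most blocks to the same small set of resources. That set is determined by the common price vector.

**PROPOSITION 1.** *For every $W$ and every $\delta\in(0,1]$ there are a linear instance conforming to $W$ and a $(1+\delta)$-approximate block solver, whose responses depend only on $q$, with the following property. For every $\theta\ge1$, any PDD method needs*

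$$\Omega\Big(\frac{\delta\,d(W)}{\theta\ln2d(W)}\Big)$$

*iterations to reach $\lambda(x)\le\theta\lambda^*$, even if it knows the instance and the solver.*

*Proof.* In (3.2) take $B^k=Z^k$, $\sigma^k=1$ and $\omega=\delta D/2$. Choosing $z^k=\mathbf 1/D$ for all $k$ shows that $\lambda^*\le3/2$. Put $h=16\ln6D$. Since $D$ is large, $4\le h\le D$.

Fix $q$, and let $H$ contain each resource independently with probability $h/D$. Then $\mathbb E\,S(H)=hU/D$. For each $k$, the $k$-mass of the cheap elements of $H$, multiplied by $D/R_k$, has mean at least $h/2$. So $H$ fails to serve $k$ with probability at most $\exp(-h/16)=1/(6D)$. Applying Markov's inequality twice, we find a set $H(q)$ such that

$$S(H(q))\le\frac{3hU}{D},\qquad \sum_{k\text{ not served by }H(q)}R_k\le\frac{U}{2D}.$$

Fix one such set for each $q$. A block served by $H(q)$ returns a fixed point that is supported in $H(q)$ and satisfies (3.3). Its cost is at most $(1+\delta)Q_k$, while the minimum cost is at least $Q_k$. Every other block returns a fixed exact minimizer. This defines a $(1+\delta)$-approximate solver.

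Consider any $N\le D$ iterations, and let $H^*$ be the union of their sets $H(q)$. Then $S(H^*)\le3NhU/D$. Let $J$ consist of the blocks served in all $N$ iterations, so that $\sum_{k\in J}R_k\ge U/2$. For $k\in J$, every convex combination of the responses is supported in $H^*$. By (3.4),

$$\lambda(x)\ge\frac{\delta D}{12Nh}.$$

Thus $\lambda(x)\le\theta\lambda^*$ forces $N\ge\delta D/(18\theta h)$. This inequality also holds when $N>D$. □

**3.3. Exact block solvers.** An exact solver has no tolerance to exploit. We give each block a hidden sequence of options with slowly increasing base loads, so that an iteration reveals at most one new option. The idea of such a hidden sequence comes from Nemirovski's lower bound for parallel convex optimization [14].

**PROPOSITION 2.** *For every $W$ there is a distribution over linear instances conforming to $W$, each with an exact block solver, with the following property. Suppose a possibly randomized PDD method learns about the blocks only from their responses, and reaches $\lambda(x)\le2\lambda^*$ within $N$ iterations with probability at least $2/3$. Then*

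$$N=\Omega\big(\sqrt{d(W)/\ln KM}\,\big).$$

*This remains true if the method may send a different price vector to each block.*

*Proof.* Put

$$h=32\ln(8KM),\qquad L=\big\lfloor\sqrt{D/(3h)}\big\rfloor,\qquad \omega=hL .$$

We may assume $L\ge3$, since otherwise the claimed bound is $O(1)$. Then $\omega/D\le1/(3L)\le1/9$.

Color the resources independently. Each receives each of the colors $1,\dots,L$ with probability $h/D$ and otherwise stays uncolored. Let $H_1,\dots,H_L$ be the color classes, and let $H_{L+1}$ contain all resources. For $i=1,\dots,L+1$ define

$$Z^k_i=\{(\sigma,z)\mid\sigma=1+i/L,\ z\in Z^k,\ z\text{ is supported in }H_i\}.$$

Let $B^k$ be the convex hull of these sets, with loads given by (3.2). We have $\sigma+\omega\le3+D/9\le D$, as required. Taking $z=\mathbf 1/D$ in $Z^k_{L+1}$ for every $k$ shows that $\lambda^*\le2+1/L+\omega/D\le3$.

The solver takes the least $i$ for which $Z_i^k$ contains a minimizer over $B^k$. It returns the lexicographically first minimizer in that set.

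Define the *$r$-truncated* solver in the same way, using only $Z^k_1,\dots,Z^k_r$. If these are all empty, it returns a fixed point of $Z^k_{L+1}$. Suppose $H_r$ serves $k$ at the prices sent to $k$. Since $2\omega/D\le1/L$, (3.3) shows that some point of $Z^k_r$ costs no more than any point of $Z^k_i$ with $i>r$. The true solver and the $r$-truncated solver then give the same response.

Suppose $N<L/24$, and fix the method's random choices. Consider the auxiliary run in which iteration $r$ is answered by the $r$-truncated solver. On histories that could not occur in a true run, let the method continue by an arbitrary fixed rule. The prices in iteration $r$ of this run depend only on $H_1,\dots,H_{r-1}$. Conditional on these sets, each remaining resource belongs to $H_r$ independently with probability at least $h/D$.

If $H_1\cup\dots\cup H_{r-1}$ has $k$-mass at most $R_k/4$, the remaining cheap resources have $k$-mass at least $R_k/4$. In that case the conditional probability that $H_r$ fails to serve $k$ is at most $\exp(-h/32)$.

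The $k$-mass of all colored resources, multiplied by $D/R_k$, has mean $hL\le D/8$. So this mass exceeds $R_k/4$ with probability at most $\exp(-D/24)\le\exp(-h/32)$.

Since $L\le D\le M$, the probability that any of these failures occurs is at most

$$K(L+1)\exp(-h/32)=\frac{L+1}{8M}\le\frac14 .$$

When none occurs, the true and auxiliary runs coincide, by induction on $r$. All responses are then supported in $H^*=H_1\cup\dots\cup H_N$.

By Markov's inequality, $S(H^*)\le4NhU/D$ with probability at least $3/4$. Hence, with probability at least $1/2$, (3.4) applied to all blocks gives

$$\lambda(x)\ge\frac{L}{4N}>6\ge2\lambda^* .$$

This holds for every fixing of the method's random choices. A success probability of $2/3$ therefore requires $N\ge L/24$. □

Theorem 3 and Proposition 2 show that, even with exact solvers, a family of width matrices admits 2-approximation in a number of iterations polylogarithmic in $KM$ if and only if its coupling degree is polylogarithmic in $KM$.

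For $0/\infty$ matrices, the simplex example of [8], placed in a longest row of $W$, gives the lower bound $\Omega(d(W))$ with an exact solver. For general $W$ we have not determined whether exact solvers can reduce the coordination complexity substantially below $d(W)$.
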